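# Optimal Split Criteria for Means and Medians of Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Billera-Holmes-Vogtmann Tree Spaces · 3 Finding the Splits of a Mean · 4 Hypothesis Testing for Several Splits · 5 Discussion · A Proofs

**Abstract.** A distribution of phylogenetic trees is often summarized by the tree that minimizes an expected loss in Billera-Holmes-Vogtmann tree space, and one wants to know which edges this tree has. For the squared loss, Lammers, Nye and Huckemann proved that a negative directional derivative, taken at a tree whose edges are known to lie in the mean, forces a further edge into the mean. Their condition is not necessary. We give a necessary and sufficient condition. It can be evaluated at any tree, bounds the edge lengths of the mean, and holds for a class of convex losses containing all powers $p>1$. In general the derivative must beat a fixed fraction of the steepest slope, and we find the optimal fraction for every loss in the class. It is $|p-2|/p$ for the $p$-th power and vanishes only for the squared loss. For the Fréchet mean of trees with $N$ leaves, the condition involves at most $N-2$ expectations, and this number is optimal. For medians and Huber means we prove a sufficient condition with the constant $5/8$, which is optimal for the median.

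## 1 Introduction

The tree space $\mathbb T_N$ of Billera, Holmes and Vogtmann (2001), or BHV space, consists of the rooted trees with leaves $1,\dots,N$ and weighted interior edges. It is glued from Euclidean orthants, one for each topology. Its metric $d$ has nonpositive curvature, and its geodesics can be computed in polynomial time (Owen and Provan, 2011). A random tree $X$ can therefore be summarized by a minimizer $\mu$ of the convex function

$$F(T)=\mathbb E\big[\rho(d(T,X))-\rho(d(\star,X))\big],\tag{1}$$

where $\rho$ is a convex increasing loss and $\star$ is the star tree. The squared loss $\rho(r)=r^2/2$ gives the Fréchet mean (Sturm, 2003; Miller et al., 2015), and $\rho(r)=r$ gives the median (Bačák, 2014). Power and Huber losses have been studied as robust alternatives (Schötz, 2023, 2025).

The tree $\mu$ is often unresolved, so its edges cannot be read off a numerical approximation. Barden and Le (2018) and Skwerer et al. (2018) characterize the Fréchet mean by conditions in all directions at the mean itself. Jaffe (2026) uses conditions of this kind for inference on strata of codimension one. Anaya et al. (2020) gave a sufficient condition, and separate necessary ones, for a single edge to be present, without reference to the unknown mean.

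The closest result to ours is the main theorem of Lammers, Nye and Huckemann (2024, Theorem 3.1), which strengthens that sufficient condition. With $E(T)$ the set of splits of $T$, it states for the squared loss and a further split $s$ compatible with $T$ that

$$E(T)\subseteq E(\mu)\ \text{ and }\ \nabla_sF(T)<0\quad\Longrightarrow\quad s\in E(\mu).\tag{2}$$

They show by example that the condition is not necessary. It also requires the splits of $T$ to be known, and we will see that it fails for every power loss with $1<p\neq2$.

Theorem 3.1 removes all three restrictions. In the setting of (2) it reads

$$E(T)\subseteq E(\mu)\ \text{ and }\ \nabla_sF(T)<-c(\rho)\,S(T)\quad\Longrightarrow\quad s\in E(\mu),$$

where $S(T)$ is the steepest descending slope of $F$ at $T$ and

$$c(\rho)=\sup_{r>0}\frac{|r\rho''(r)-\rho'(r)|}{r\rho''(r)+\rho'(r)}.\tag{3}$$

For every loss with $c(\rho)<1$ this constant is optimal. The full theorem replaces the hypothesis $E(T)\subseteq E(\mu)$ by one inequality for each split of $T$, and the resulting condition is necessary as well as sufficient. Theorem 3.5 shows that the number of inequalities cannot be reduced in general. The median and the Huber mean lie outside this class of losses and are treated in Theorem 3.6.

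The main step is a partial form of convexity. Along a geodesic, the squared distance to a fixed tree has an increasing derivative, and this remains true if we differentiate only along those edges that disappear or replace others. Several tools are borrowed. The distance formula in Lemma 2.1 restates the geodesics of Owen and Provan (2011) and resembles the variational norms of Obozinski and Bach (2012). The exchange argument for Lemma 2.2 is that of Topkis (1978). In Euclidean space, the constant (3) comes from Kantorovich's inequality; compare the $\delta$-monotone maps of Kovalev (2007).

Section 2 collects the geometry we need. Section 3 contains the criteria and Section 4 a hypothesis test based on them. The proofs are in Appendix A.

## 2 Billera-Holmes-Vogtmann Tree Spaces

### 2.1 Trees and Notation

Let $N\ge3$. A *split* is a bipartition of $\{0,1,\dots,N\}$ into two sets with at least two elements each. We name it by the part not containing the root $0$. Two splits are *compatible* if these parts are nested or disjoint, and we write $a\sim b$ if $a$ and $b$ are incompatible.

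A *tree* is a nonnegative vector $T=(T_s)$ indexed by splits whose support $E(T)$ is pairwise compatible. Thus $|E(T)|\le N-2$ and $\star=0$. We identify a split with its unit coordinate vector, write $\|\cdot\|$ for the Euclidean norm, and compare vectors coordinatewise. The set of splits compatible with all of $E(T)$ is $C(T)$, so $E(T)\subseteq C(T)$. The trees with a given support form an *open orthant*.

The distance $d$ is the length of a shortest path within $\mathbb T_N$. The space is CAT(0) (Billera et al., 2001). Hence $d(\cdot,X)$ is convex, and $t\mapsto d^2(\gamma(t),X)-L^2t^2$ is convex for each geodesic $\gamma$ of speed $L$. For a set $U$ of splits, $T|_U$ is obtained by setting all other coordinates to zero. The map $T\mapsto T|_U$ does not lengthen paths, so it is $1$-Lipschitz.

For a function $G$ on $\mathbb T_N$, let $\nabla_uG(T)$ be the right derivative of $\varepsilon\mapsto G(T+\varepsilon u)$ at $0$. We write $\nabla G(T)$ for the gradient within the open orthant of $T$.

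### 2.2 Geodesics and Edge Scores

For trees $T$ and $X$, put $A=E(T)\setminus C(X)$ and $B=E(X)\setminus C(T)$, and let

$$J_T(q)=\sum_{a\in A}\frac{T_a^2}{q_a}+\sum_{b\in B}X_b^2\max_{a\in A,\ a\sim b}q_a,\qquad q\in(0,\infty)^A .$$

**Lemma 2.1.** *The function $J_T$ has a unique minimizer $q$, and*

$$d^2(T,X)=\|T-X\|^2+J_T(q).$$

*Put $t_a=q_a/(1+q_a)$ and $u_b=\max_{a\sim b}t_a$. On the geodesic $[0,1]\to\mathbb T_N$ from $T$ to $X$, each $a\in A$ shrinks linearly to zero during $[0,t_a]$, each $b\in B$ grows linearly from zero during $[u_b,1]$, and all other coordinates are interpolated linearly.*

For $a\in E(T)$, define the *edge score*

$$g_a(T,X)=\begin{cases}X_a&\text{if }a\in C(X),\\-T_a/q_a&\text{otherwise.}\end{cases}$$

The scores are coordinates of the translated logarithm map of Barden and Le (2018), and one geodesic computation yields all of them. What matters here is their monotonicity.

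**Lemma 2.2.** *On each open orthant, $f=\frac12d^2(\cdot,X)$ is $C^1$ with $\nabla f(T)=T-g(T,X)$. The score $g_a(T,X)$ is invariant under positive scaling of $T$ and is nondecreasing in $T_b$ for each $b\in E(T)\setminus\{a\}$.*

### 2.3 Means for a Convex Loss

A *loss* is a convex function $\rho\in C^1[0,\infty)$ with $\rho'>0$ on $(0,\infty)$. We always assume $\mathbb E\rho'(2\|X\|)<\infty$. Then $F$ in (1) is finite, continuous and convex. Its derivative along any ray from $\star$ at radius $R$ is at least

$$\tfrac13\rho'(R/2)\,\mathbb P(\|X\|\le R/2)-\mathbb E\big[\rho'(2\|X\|)\mathbf 1_{\|X\|\ge R}\big],$$

which is positive for large $R$. So $F$ attains its minimum on every closed cone in $\mathbb T_N$. A minimizer on $\mathbb T_N$ is a *$\rho$-mean*. The *slope* of $F$ is

$$S(T)=\sup_{T'\ne T}\frac{(F(T)-F(T'))_+}{d(T,T')}\ \le\ \mathbb E\rho'(d(T,X)).\tag{4}$$

**Definition 2.3.**

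1. A loss is *regular* if it is $C^2$ on $(0,\infty)$ and $c(\rho)<1$.
2. A loss is *subquadratic* if $\rho'(r)/r$ is nonincreasing.
3. For a regular loss, let $\omega(r)=\min\{\rho''(r),\rho'(r)/r\}$ for $r>0$ and $\omega(0)=1$. A number $\lambda\ge0$ is *admissible at $T$* if $\mathbb E\,\omega(d(T',X))\ge\lambda$ whenever $F(T')\le F(T)$.

The loss $r^p/p$ is regular for $p>1$, with $c(\rho)=|p-2|/p$, and subquadratic for $1\le p\le2$. The Huber losses are subquadratic. The value $\lambda=0$ is always admissible, and $\lambda=1$ is admissible for the squared loss.

For a regular loss, $r\rho''/\rho'$ is bounded below by a positive constant, so $\rho''>0$ and $\rho'(0)=0$. Hence $F$ is strictly convex and the $\rho$-mean is unique. By Lemma 2.2 and dominated convergence, $F$ is then $C^1$ on each open orthant.

## 3 Finding the Splits of a Mean

We state the main result first. We then specialize it to the Fréchet mean, where the slope drops out, and finally turn to the median.

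### 3.1 A Necessary and Sufficient Condition for a Split in the Mean

**Theorem 3.1.** *Let $\rho$ be a regular loss, $c=c(\rho)$, and $\mu$ the $\rho$-mean. Let $T$ be any tree, let $\lambda$ be admissible at $T$, and let $0\le\vartheta<1$. Call a split $s\in C(T)$ certified if*

$$\nabla_sF(T)+c\,S(T)<(1-c^2)(1-\vartheta)\,\lambda\,T_s .\tag{5}$$

*(i) Suppose that every $a\in E(T)$ is certified or satisfies $\mu_a>\vartheta T_a$. Then every certified split $s$ satisfies $\mu_s>\vartheta T_s$, and in particular lies in $E(\mu)$.*

*(ii) A split $s$ lies in $E(\mu)$ if and only if there is a triple $(T,\lambda,\vartheta)$ with $s\in E(T)$ for which all splits of $T$ are certified. In that case $\mu_s$ is the supremum of $\vartheta T_s$ over these triples.*

*(iii) The coefficient of $S(T)$ is optimal. For $N\ge4$ and every $c'<c$, there are a two-point distribution, a tree $T$ with $E(T)=E(\mu)$, and a split $s\in C(T)\setminus E(\mu)$ with $\nabla_sF(T)+c'S(T)<0$.*

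**Remark 3.2.** Statement (2) is the case $c=0$, $\vartheta=0$, $T_s=0$ of (i), with all splits of $T$ known in advance. By (iii), statement (2) holds for a regular loss only if $r\rho''=\rho'$, that is, only for the squared loss up to an affine change of its values. In (ii), necessity is the easy half. The content is that a tree with a false split can never satisfy (5) on all of its splits.

### 3.2 The Fréchet Mean

**Corollary 3.3.** *Let $\mathbb E\|X\|<\infty$ and let $\mu$ be the Fréchet mean.*

*(i) A split $s$ lies in $E(\mu)$ if and only if some tree $T$ containing $s$ satisfies*

$$\mathbb E\,g_a(T,X)>0\quad\text{for all }a\in E(T).\tag{6}$$

*Every such tree satisfies $\mu\ge\Big(\min_{a\in E(T)}\mathbb E\,g_a(T,X)/T_a\Big)\,T$.*

*(ii) The minimizer of $F$ on any closed orthant is coordinatewise at most $\mu$.*

Thus optimizing the edge lengths of a wrong topology never produces a false edge and never overestimates a true one. The bound in (i) has the form of the Collatz–Wielandt bound for positive matrices.

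**Example 3.4.** Consider Example 1 of Anaya et al. (2020) in $\mathbb T_4$, with the labels used by Lammers et al. (2024). Three trees have splits $(s_1,s_2)$ of lengths $(w,1)$, $(3,1)$ and $(1,1)$. A fourth has splits $s_3,s_4$ of length $10$. The incompatible pairs are $s_1\sim s_3$, $s_1\sim s_4$ and $s_2\sim s_4$.

The sufficient condition of Anaya et al. finds $s_1$ for $w>16$, and (2) at the star tree finds it for $w>\sqrt{200}-4\approx10.14$. For $T=(w+4)s_1+3s_2$, the geodesic to the fourth tree passes through $\star$, so

$$\mathbb E\,g(T,X)=\tfrac14\big(1-\sqrt{200}/\|T\|\big)T .$$

Hence (6) holds for $w>\sqrt{191}-4\approx9.82$. This is the exact threshold, which Anaya et al. obtained by computing the mean.

The gap can be much larger. Let $N\ge4$, let $T$ have the splits $\{1,2\},\dots,\{1,\dots,N-1\}$ with unit lengths, and let $X$ be uniform on $T$ and the tree with the single unit split $\{2,N\}$. Then $\nabla_sF(\star)\ge0$ for all $s$, so (2) cannot get started. But $\mathbb E\,g_a(T,X)=\frac12(1-1/\sqrt{N-2})>0$, so the mean is fully resolved.

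Condition (2) uses one expectation, while (6) uses up to $N-2$. This is unavoidable, even if the integrands may be chosen with knowledge of the distribution.

**Theorem 3.5.** *For $N\ge4$ there are a split $s$ and a finitely supported distribution $P$, whose Fréchet mean contains $s$, with the following property. For any $k<N-2$ functions $h_1,\dots,h_k:\mathbb T_N\to\mathbb R$, there is a distribution $Q$ with the same support such that $\int h_i\,dQ=\int h_i\,dP$ for all $i$, and the Fréchet mean of $Q$ does not contain $s$.*

### 3.3 Medians and Huber Means

For the median, (3) equals $1$, and $\nabla_sF(T)<-S(T)$ is impossible. A criterion survives if the derivative is compared with the upper bound in (4) instead. It makes no assumption on the splits of $T$.

**Theorem 3.6.** *Let $\rho$ be a subquadratic loss, $T$ any tree, and $s\in C(T)\setminus E(T)$. If*

$$\nabla_sF(T)<-\tfrac58\,\mathbb E\rho'(d(T,X)),$$

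*then every $\rho$-mean contains $s$. In particular, every median contains $s$ if $\nabla_sF(T)<-5/8$. For the median and $N\ge4$, the constant $5/8$ cannot be lowered, even at $T=\star$.*

At the star tree, Theorems 3.1 and 3.6 give an explicit condition for samples. The case $p=2$ is Corollary 3.3 of Lammers et al. (2024).

**Corollary 3.7.** *Let $\mathcal T$ be a finite sample of trees other than $\star$. Put $c_p=\min\{(2-p)/p,\,5/8\}$ for $1\le p\le2$ and $c_p=(p-2)/p$ for $p>2$. Every minimizer of $\sum_{X\in\mathcal T}d^p(\cdot,X)$ contains $s$ if*

$$\sum_{X\in\mathcal T}\|X\|^{p-2}\Big(X_s-\sqrt{\textstyle\sum_{b\sim s}X_b^2}\Big)>c_p\sum_{X\in\mathcal T}\|X\|^{p-1}.$$

## 4 Hypothesis Testing for Several Splits

Let $\mu$ be the Fréchet mean and assume $\mathbb E\|X\|^2<\infty$. Fix a tree $T\neq\star$ independently of the sample, for example from a pilot study, and consider

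$$\mathcal H_0:E(T)\not\subseteq E(\mu)\quad\text{vs.}\quad\mathcal H_1:E(T)\subseteq E(\mu).$$

**Test 4.1** (For the presence of all splits of $T$). *Let $X_1,\dots,X_n$ be independent copies of $X$ and let $0<\alpha<1/2$. For $a\in E(T)$, let $\bar g_a$ and $\hat\sigma_a$ be the sample mean and standard deviation of the scores $g_a(T,X_i)$. Reject $\mathcal H_0$ if $\sqrt n\,\bar g_a>z_{1-\alpha}\hat\sigma_a$ for all $a\in E(T)$, where $z_{1-\alpha}$ is the standard normal quantile.*

**Remark 4.2.** 1) Under $\mathcal H_0$, Corollary 3.3 gives a split $a$ with $\mathbb E\,g_a(T,X)\le0$. Since $|g_a(T,X)|\le T_a+d(T,X)$, the central limit theorem applies to this score. So the asymptotic level is at most $\alpha$, with no correction for the number of splits. This is the intersection–union principle of Berger (1982).

2) The power tends to one whenever (6) holds. Since $\mathbb E\,g_a(\mu,X)=\mu_a$, this includes all $T$ near $\mu$ in its open orthant. In contrast, a test of the sign of $\nabla_sF(\star)$ is not consistent for any split in the second part of Example 3.4.

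## 5 Discussion

First derivatives at one suitably chosen tree suffice to establish any split of a $\rho$-mean when the loss is regular. The price of leaving the squared loss is the margin $c(\rho)S(T)$, whose coefficient does not depend on the number of leaves. The proofs of the criteria use only that trees are defined by pairwise compatibility, so they apply in every finite CAT(0) orthant space.

We have not addressed the cost of finding a certifying tree, and we do not claim that the right-hand side of (5) is optimal when $c>0$. The condition of Theorem 3.6 is sufficient only, and its optimality is asserted only for the median.

## A Proofs

### A.1 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* If $A=\emptyset$, then $B=\emptyset$ and the geodesic is a straight segment. Otherwise $J_T$ is strictly convex and tends to infinity when some $q_a$ tends to $0$ or $\infty$. So it has a unique minimizer.

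For any $q$, the path described in the lemma stays in $\mathbb T_N$. Its energy $\int_0^1\|\dot\gamma\|^2dt$ is

$$\sum_{s\notin A\cup B}(T_s-X_s)^2+\sum_{a\in A}\frac{T_a^2}{t_a}+\sum_{b\in B}\frac{X_b^2}{1-u_b}=\|T-X\|^2+J_T(q).\tag{7}$$

Every path from $T$ to $X$ has energy at least $d^2(T,X)$, with equality only for the constant-speed geodesic.

Conversely, on that geodesic let $t_a\in(0,1)$ be the first zero of the coordinate $a\in A$. Every coordinate $b\sim a$ vanishes on $[0,t_a]$. By the Cauchy–Schwarz inequality in each coordinate, the energy of the geodesic is at least (7) for these times. Both assertions follow. ∎

*Lemma 2.2.* On an open orthant the sets $A$ and $B$ are fixed. The minimizer $q$ is unique and locally confined to a compact set, so it is continuous in $T$. The envelope theorem shows that $f$ is $C^1$ with the stated gradient. For $\kappa>0$ we have $J_{\kappa T}(\kappa q)=\kappa J_T(q)$, which gives scale invariance.

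Let $T\le T'$ lie in the same open orthant, with minimizers $q$ and $q'$. Then

$$J_T(q\wedge q')+J_{T'}(q\vee q')\le J_T(q)+J_{T'}(q').$$

For the term of $a\in A$, this is an equality if $q_a\le q_a'$, and otherwise follows from $(T_a'^2-T_a^2)(1/q_a'-1/q_a)\ge0$. For the term of $b\in B$, the maximum of $q\vee q'$ is the larger of the maxima of $q$ and $q'$, and the maximum of $q\wedge q'$ is at most the smaller.

Hence $q\wedge q'$ minimizes $J_T$, so $q\le q'$. If $T_a=T_a'$, it follows that $g_a(T,X)\le g_a(T',X)$. ∎

### A.2 Proof of Theorem 3.1

We use three facts about a continuous convex function $G$ that is differentiable on each open orthant, such as $f$ or $F$.

- **(C1)** If $T_j\to T$ and $a\in E(T)$, then $\nabla_aG(T_j)\to\nabla_aG(T)$. Indeed, the convex functions $\varepsilon\mapsto G(T_j+\varepsilon a)$ converge near $0$ to a differentiable one.
- **(C2)** On directions into a closed orthant containing $T$, the map $u\mapsto\nabla_uG(T)$ is sublinear. It is linear on vectors supported in $E(T)$. For such a vector $u$, therefore, $\nabla_{u+u'}G(T)=\nabla_uG(T)+\nabla_{u'}G(T)$.
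- **(C3)** On the trees compatible with $s$, the function $\nabla_sG$ is upper semicontinuous, as an infimum of continuous difference quotients.

**Lemma A.1.** *Let $x(t)$ move with constant velocity $e$ in an open orthant, and let $\eta$ be a vector indexed by the splits of this orthant. Suppose that at all times*

$$\Big(\frac{\eta_a}{x_a}-\frac{\eta_b}{x_b}\Big)\Big(\frac{e_a}{x_a}-\frac{e_b}{x_b}\Big)\ge0\quad\text{for all }a,b.$$

*Then for $f=\frac12d^2(\cdot,X)$, the function $\eta\cdot\nabla f(x(t))-t\,\eta\cdot e$ is nondecreasing.*

*Proof.* Let $h(x)=f(x)-\frac12\|x\|^2-\frac12\|X\|^2=-x\cdot X+\frac12\min J_x$. We must show that $\eta\cdot\nabla h(x(t))$ is nondecreasing. The function $h$ is $C^1$ and homogeneous of degree one. By Lemma 2.2, $\nabla_ah=-g_a$ is nonincreasing in $x_b$ for $b\ne a$.

Let $h_\varepsilon(x)=\int h((x_az_a)_a)\,\varphi_\varepsilon(z)\,dz$, where $\varphi_\varepsilon$ is a smooth probability density supported within distance $\varepsilon<1$ of $(1,\dots,1)$. Then $h_\varepsilon$ is smooth, has the same homogeneity and monotonicity, and $\nabla h_\varepsilon\to\nabla h$ as $\varepsilon\to0$. Its Hessian $M$ at $x$ satisfies $Mx=0$ and $M_{ab}\le0$ for $a\ne b$. Hence

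$$\eta\cdot Me=-\frac12\sum_{a\ne b}M_{ab}\,x_ax_b\Big(\frac{\eta_a}{x_a}-\frac{\eta_b}{x_b}\Big)\Big(\frac{e_a}{x_a}-\frac{e_b}{x_b}\Big)\ge0 .$$

So $\eta\cdot\nabla h_\varepsilon(x(t))$ is nondecreasing, and we let $\varepsilon\to0$. ∎

Put $\tau=c/\sqrt{1-c^2}$. Write $\hat u=u/\|u\|$, with $\hat0=0$.

**Proposition A.2.** *Let $T,\lambda,\vartheta$ be as in Theorem 3.1, and suppose that $D=\{a\in E(T):\mu_a\le\vartheta T_a\}$ is nonempty. Put*

$$K=(E(\mu)\cap C(T))\setminus D,\qquad\zeta=(\mu-T)|_K,\qquad\beta=(-\nabla_{\hat\zeta}F(T))_+ .$$

*There are a unit vector $\nu\ge0$ with support $D$ and a number $\ell\ge(1-\vartheta)\,\nu\cdot T$ such that $\alpha=-\nabla_\nu F(T)$ satisfies*

$$\alpha\le\tau S(T)-\lambda\ell,\qquad\text{and}\qquad\alpha\le\tau\beta-\lambda\ell\ \text{ if }\alpha\ge0.\tag{8}$$

*Proof.* **Step 1: splitting the velocity.** Let $\gamma:[0,1]\to\mathbb T_N$ be the geodesic from $T$ to $\mu$, and let $L>0$ be its speed. Outside finitely many *break times*, it moves in an open orthant with locally constant velocity $e$.

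The sets $D$, $K$ and $B=E(\mu)\setminus C(T)$ partition $E(T)\cup E(\mu)$. By Lemma 2.1, $e|_K=\zeta$ at all times, and $K\subseteq E(\gamma(t))$ for $0<t\le1$. Put $\eta=e-\zeta$. Its norm $\ell=(L^2-\|\zeta\|^2)^{1/2}$ is constant, and $\eta\cdot e=\ell^2$.

Before the first break time, $\eta$ is supported on $D$, and $-\eta_a\ge T_a-\mu_a\ge(1-\vartheta)T_a>0$ for $a\in D$. Define $\nu$ by $\eta=-\ell\nu$ on this first interval. Then $\ell=-\nu\cdot\eta\ge(1-\vartheta)\,\nu\cdot T$.

**Step 2: relative rates.** Fix a time $t\in(0,1)$ that is not a break time, and put $y_a=e_a/\gamma_a(t)$ for $a\in E(\gamma(t))$. The function $\phi(z)=(z-1)/(1-t+tz)$ increases from $\phi(0)=-1/(1-t)$ to $\phi(\infty)=1/t$. Lemma 2.1 gives:

- $y_a=\phi(\mu_a/T_a)$ for a linearly interpolated split;
- $y_a=-1/(t_a-t)<\phi(0)$ for a split of $T$ incompatible with $\mu$;
- $y_b=1/(t-u_b)>1/t$ for $b\in B$.

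So $a\in K$ exactly when $y_a$ lies in $(\phi(\vartheta),1/t]$, an interval containing $0$. Thus $\eta_a/\gamma_a(t)=\chi(y_a)$, where $\chi(y)=0$ on this interval and $\chi(y)=y$ elsewhere. Since $\chi$ is nondecreasing, Lemma A.1 applies to $\eta$ between break times.

**Step 3: a differential inequality.** Fix a tree $X$, and put $f=\frac12d^2(\cdot,X)$, $r=r(t)=d(\gamma(t),X)$ and $w(r)=\rho'(r)/r$. Let

$$v=\frac\eta\ell+\frac{\tau e}L=\Big(\frac1\ell+\frac\tau L\Big)e-\frac\zeta\ell,\qquad\psi(t)=v\cdot\nabla f(\gamma(t)),\qquad\Phi(t)=w(r)\,\psi(t).\tag{9}$$

Thus $\Phi$ is the derivative of $\rho(d(\cdot,X))$ in the direction $v$.

Between break times, $\psi(t)-t\,v\cdot e$ is continuous and nondecreasing, by Lemma A.1 applied to $\eta$ and to $e$. At a break time, $e\cdot\nabla f=(f\circ\gamma)'$ can only jump upward by convexity, while $\zeta\cdot\nabla f$ is continuous by (C1). So $\psi$ can only jump upward. There is at most one time with $r=0$. Since $|\Phi|\le(1+\tau)\rho'(r)$, the function $\Phi$ is continuous there, with value $0$.

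At all other times, let $\xi=\nabla f/r$. Then $\|\xi\|\le1$, $r'=\xi\cdot e$ and $\psi=r\,\xi\cdot v$. As $rw'(r)=\rho''(r)-w(r)$, the lower right Dini derivative of $\Phi$ is at least

$$w\,v\cdot e+(\rho''-w)(\xi\cdot e)(\xi\cdot v)=v\cdot He,\qquad H=wI+(\rho''-w)\,\xi\xi^\top .$$

The eigenvalues of $H$ lie between $w$ and $\rho''$. With $\bar h=(w+\rho'')/2$, definition (3) gives $\|H\hat e-\bar h\hat e\|\le c\bar h$. So the angle between $H\hat e$ and $\hat e$ is at most $\arcsin c$. This means that $H\hat e=\kappa(\hat e+e^\perp)$ with $e^\perp\perp e$, $\|e^\perp\|\le\tau$ and $\kappa=\hat e\cdot H\hat e\ge\omega(r)$. Therefore

$$v\cdot He=L\kappa\Big(\frac\ell L+\tau+\frac{\eta\cdot e^\perp}\ell\Big)\ge\ell\,\omega(r).$$

Integrating and adding the jumps, we obtain $\Phi(t')-\Phi(t)\ge\ell\int_t^{t'}\omega(r(u))\,du$ for all $t<t'$ in $(0,1)$ that are not break times.

**Step 4: the endpoints.** Take expectations over $X$, and put $\Psi(t)=v\cdot\nabla F(\gamma(t))$. The function $F\circ\gamma$ is nonincreasing, so admissibility and Tonelli's theorem give

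$$\Psi(t')-\Psi(t)\ge\lambda\ell\,(t'-t).$$

As $t'\to1$, we have $e\cdot\nabla F\le0$, and $\zeta\cdot\nabla F\to\nabla_\zeta F(\mu)=0$ by (C1). The second expression for $v$ in (9) gives $\limsup\Psi(t')\le0$. As $t\to0$, (C1) and the right continuity of the right derivative of $F\circ\gamma$ give $\Psi(t)\to\alpha+\frac\tau L\nabla_eF(T)$, where $e$ is now the initial velocity. Hence

$$\alpha+\frac\tau L\nabla_eF(T)\le-\lambda\ell .$$

We always have $\nabla_eF(T)\ge-LS(T)$. If $\alpha\ge0$, then (C2) gives $\nabla_eF(T)=\ell\alpha+\nabla_\zeta F(T)\ge-L\beta$. This proves (8). ∎

We need one more inequality. Suppose that a unit vector $\nu$ and a vector $\zeta\perp\nu$ point from $T$ into a common closed orthant. Put $\alpha=-\nabla_\nu F(T)$ and $\beta=(-\nabla_{\hat\zeta}F(T))_+$, and assume $\alpha\ge0$. Then $S(T)\ge c\alpha+\sqrt{1-c^2}\,\beta$. This is clear if $\beta=0$, and otherwise follows from (C2) in the unit direction $c\nu+\sqrt{1-c^2}\,\hat\zeta$. Consequently

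$$\alpha-cS(T)\le(1-c^2)(\alpha-\tau\beta).\tag{10}$$

*Proof of (i).* **Case 1: splits of $T$.** We show that $D=\emptyset$. Otherwise Proposition A.2 applies, and we claim that

$$\alpha-cS(T)\le-(1-c^2)\lambda\ell .\tag{11}$$

If $\alpha\ge0$, this follows from (8) and (10). If $\alpha<0$, then (8) gives $\alpha\le\sqrt{1-c^2}\,\alpha\le cS(T)-\sqrt{1-c^2}\,\lambda\ell$, which also implies (11).

By hypothesis, every $a\in D$ is certified. Multiply (5) by $\nu_a>0$ and sum over $D$. Since $\sum_a\nu_a\ge1$, we get

$$-\alpha+cS(T)<(1-c^2)(1-\vartheta)\lambda\,\nu\cdot T\le(1-c^2)\lambda\ell ,$$

which contradicts (11). So $\mu_a>\vartheta T_a$ for all $a\in E(T)$. In particular, $E(T)\subseteq E(\mu)$.

**Case 2: new splits.** Let $s\in C(T)\setminus E(\mu)$. We show that $s$ is not certified. Put $\tilde\mu=\mu|_{C(s)}$ and $z=\tilde\mu-T$. By Case 1, $E(T)\subseteq E(\tilde\mu)$, so $T^\delta=T+\delta z$ has the same splits as $\tilde\mu$ for $0<\delta<1$.

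Apply Proposition A.2 to $T^\delta+\varepsilon s$ with $\varepsilon>0$ and $\vartheta=\lambda=0$. Here $D=\{s\}$, $\nu=s$, $K=E(\tilde\mu)$ and $\zeta=(1-\delta)z$. We obtain

$$-\nabla_sF(T^\delta+\varepsilon s)\le\tau\big(-\nabla_{\hat z}F(T^\delta+\varepsilon s)\big)_+ .$$

First let $\varepsilon\to0$, using (C3) on the left and (C1) on the right. Then let $\delta\to0$, using (C3) on the left and the right continuity of the right derivative of $\delta\mapsto F(T^\delta)$ on the right. This gives $\alpha\le\tau\beta$ for $\alpha=-\nabla_sF(T)$ and $\beta=(-\nabla_{\hat z}F(T))_+$.

If $\alpha\ge0$, then (10), applied to $s$ and $z$, yields $\alpha\le cS(T)$. The same bound is trivial if $\alpha<0$. Since $T_s=0$, condition (5) fails. ∎

*Proof of (ii).* Sufficiency and the bound $\mu_s>\vartheta T_s$ follow from (i). Conversely, take $T=\mu$. Then $S(\mu)=0$ and $\nabla_aF(\mu)=0$ for $a\in E(\mu)$. As the mean is unique, $\lambda=\min\{1,\mathbb E\,\omega(d(\mu,X))\}>0$ is admissible. So all splits of $\mu$ are certified for every $\vartheta<1$. ∎

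*Proof of (iii).* Let $a=\{1,2,3\}$, $s=\{1,2\}$ and $s'=\{2,3\}$. The trees with splits among these form a Euclidean half-plane $\Pi$ with coordinates $(T_a,\,T_s-T_{s'})$. Deleting all other splits is a $1$-Lipschitz retraction onto $\Pi$. For a distribution on $\Pi$ this retraction does not increase $F$, so minima, and slopes at points of $\Pi$, may be computed within $\Pi$.

Choose $r>0$ at which the quotient in (3) has a value $c_r>c'$. Let $\mu=(r+1,0)$ and $\xi=(\cos\varphi,\sin\varphi)$, and let $X$ be uniform on the two points $\mu\pm r\xi$. The mean is $\mu$. The Hessian of $F|_\Pi$ at $\mu$ is the matrix $H$ from Step 3, and

$$H\binom10=\frac{w+\rho''}2\binom10+\frac{\rho''-w}2\binom{\cos2\varphi}{\sin2\varphi}.$$

As $\varphi$ varies, this vector traces a circle. Choose $\varphi$ at the upper tangent from the origin, where the second coordinate is $c_r$ times the norm.

For $T=\mu-\varepsilon a$, the negative gradient of $F|_\Pi$ is $\varepsilon H\binom10+o(\varepsilon)$. Hence $-\nabla_sF(T)/S(T)\to c_r>c'$ as $\varepsilon\to0$, while $E(T)=E(\mu)=\{a\}$. ∎

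### A.3 Proof of Corollary 3.3

Here $c=0$, and $\lambda=1$ is admissible. If $\nabla_aF(T)\le0$ for all $a\in E(T)$, then all splits of $T$ are certified for every $\vartheta<1$. So $T\le\mu$ by Theorem 3.1(i). This applies to the minimizer on a closed orthant and proves (ii).

For (i), recall that $\nabla_aF(T)=T_a-\mathbb E\,g_a(T,X)$. If (6) holds, let $\kappa=\min_a\mathbb E\,g_a(T,X)/T_a>0$. By scale invariance, $\nabla_aF(\kappa T)\le0$ for all $a\in E(T)$, so $\kappa T\le\mu$. Conversely, $T=\mu$ satisfies (6). ∎

### A.4 Proof of Theorem 3.5

Put $m=N-2$, and let $s_j=\{1,\dots,j+1\}$ and $b_j=\{j+1,N\}$ for $1\le j\le m$. Then $b_j\sim s_i$ exactly when $i\ge j$. For $\delta\in(-1,1)^m$, let $P_\delta$ put mass $(1+\delta_j)/(3m)$ on the tree $3m\,s_j$, mass $1/(3m)$ on the tree $3m\,b_j$, and the remaining mass on $\star$. By Lemma 2.1, for $x=\sum_jx_js_j$,

$$F(x)=\tfrac12\|x\|^2-\sum_j(1+\delta_j)x_j+\sum_jr_j,\qquad r_j=\sqrt{x_j^2+\dots+x_m^2}.$$

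Let $\varepsilon=1/(9m^2)$, $P=P_{(\varepsilon,\dots,\varepsilon)}$ and $s=s_m$. For $P$ we have $\nabla_{s_j}F(s_1+\dots+s_{j-1})=-\varepsilon$. By induction with (2), its mean contains $s_1,\dots,s_m$.

Now suppose that the mean $x$ of some $P_\delta$ contains $s_m$. Then it contains no $b_j$. It also contains no split absent from the data, since deleting such splits does not increase $F$ and the mean is unique. So $x$ lies in the orthant above, and all $r_j$ are positive.

With $\kappa_j=1+\sum_{i\le j}1/r_i$, we have $\nabla_{s_j}F(x)=\kappa_jx_j-(1+\delta_j)$. Optimality forces $x_j>0$ and then $\kappa_jx_j=1+\delta_j$. Put $z_j=\kappa_{j-1}r_j>0$ and $z_{m+1}=r_{m+1}=0$. Multiplying $r_j^2=x_j^2+r_{j+1}^2$ by $\kappa_j^2$ gives

$$(1+z_j)^2=(1+\delta_j)^2+z_{j+1}^2 .$$

Thus $z_j\le\delta_j+z_{j+1}$, so $z_j\le m\|\delta\|_\infty$ for all $j$. If $\delta_j<0$, the same identity gives $1<1+\delta_j+z_{j+1}^2$, and hence

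$$\delta_j>-m^2\|\delta\|_\infty^2 .\tag{12}$$

Finally, let $k<m$. The affine map $\delta\mapsto(\int h_i\,dP_\delta)_{i\le k}$ is constant along some direction $u\neq0$. Normalize it so that $\|u\|_\infty=1$ and $u_j=-1$ for some $j$. For $\delta=(\varepsilon,\dots,\varepsilon)+2\varepsilon u$, we have $\delta_j=-\varepsilon$ and $m^2\|\delta\|_\infty^2\le9m^2\varepsilon^2=\varepsilon$. This violates (12), so the mean of $Q=P_\delta$ does not contain $s$. ∎

### A.5 Proof of Theorem 3.6

Let $Z$ be the set of trees compatible with $s$, and let $Y$ consist of those with $s$-coordinate zero. By Lemma 2.1, both sets are convex and $Z$ is the metric product $Y\times[0,\infty)$. Suppose that some $\rho$-mean $\mu$ does not contain $s$. We show that the inequality in the theorem fails.

First, $F|_Z$ has a minimizer $m\in Y$. Indeed, follow the geodesic from $\mu$ to any minimizer of $F|_Z$, and let $m$ be its last point with $s$-coordinate zero. Then $m\in Z$ because $Z$ is closed, and $m$ minimizes $F|_Z$ by convexity.

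If $m=T$, then $\nabla_sF(T)\ge0$ and we are done. Otherwise let $L=d(m,T)$ and let $\gamma$ be the unit-speed geodesic from $m$ to $T$. Then

$$x(\varepsilon)=\gamma(3\varepsilon/5)+(4\varepsilon/5)\,s$$

is a unit-speed geodesic in $Z$. For a tree $X$, put

$$R=d(T,X),\qquad R'=d(m,X),\qquad b=X_s,\qquad u=-\frac{d}{d\varepsilon}\Big|_{0+}d(x(\varepsilon),X),$$

and let $t=b/R$, with $t=0$ if $b=0$. Minimality of $m$ gives $\mathbb E[\rho'(R')u]\le0$. We claim that

$$8t-5\le5u\qquad\text{and}\qquad R\,(8t-5)\le5R'u .\tag{13}$$

**Case 1: $b=0$.** The first inequality says $u\ge-1$, which is clear. Reshetnyak's quadruple inequality for CAT(0) spaces (see Sturm, 2003) states that for any four points

$$d^2(x,X)-d^2(m,X)\le d^2(x,T)-d^2(m,T)+2\,d(x,m)\,d(T,X).$$

Put $x=x(\varepsilon)$, divide by $2\varepsilon$ and let $\varepsilon\to0$. This gives $-R'u\le R-3L/5\le R$, which is the second inequality.

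**Case 2: $b>0$.** Write $X=y+bs$ with $y\in Y$. Let $-v$ be the right derivative of $\frac12d^2(\gamma(\cdot),y)$ at $0$. Then $5R'u=3v+4b$ and $v^2+b^2\le R'^2$. The CAT(0) inequality gives $d^2(T,y)\ge d^2(m,y)-2Lv+L^2$, so

$$R^2\ge R'^2-v^2+(L-v)^2\ge b^2+(L-v)^2 .\tag{14}$$

By Cauchy–Schwarz, $4b-3v\le4b+3(L-v)\le5R$. This is the second inequality in (13).

For the first, suppose $v\le0$. Then $R\ge R'$ by (14), and $4b-3v\le5R'$ by Cauchy–Schwarz. Hence $8t-5\le(8b-5R')/R'\le5u$.

If $v>0$, write $v=R'\sin\varphi$ and $b=t'R'\cos\varphi$, with $0<\varphi<\pi/2$ and $0<t'\le1$. By (14), $R\ge R'\cos\varphi$, so $t\le t'$. Since $\cos\varphi+\sin\varphi\ge1$,

$$8t-5u\le t'(8-4\cos\varphi)-3\sin\varphi\le8-4\cos\varphi-3\sin\varphi\le5 .$$

This proves (13).

Because $\rho'$ is nondecreasing and $\rho'(r)/r$ is nonincreasing, the vector $(\rho'(R),\rho'(R'))$ is a nonnegative combination of $(1,1)$ and $(R,R')$. So (13) implies $\rho'(R)(8t-5)\le5\rho'(R')u$. Taking expectations gives $\mathbb E[\rho'(R)t]\le\frac58\mathbb E\rho'(R)$.

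Finally, the derivative of $d(\cdot,X)$ at $T$ in the direction $s$ is at least $-t$. For $b>0$ it equals $-t$ by the product structure. For $b=0$ it is nonnegative, because deleting $s$ is $1$-Lipschitz and fixes $X$. Hence $\nabla_sF(T)\ge-\frac58\mathbb E\rho'(R)$, as required.

**Optimality.** Let $\rho(r)=r$ and $\delta>0$, and work in the half-plane $\Pi$ from the proof of Theorem 3.1(iii). Put masses proportional to $6$, $5$ and $5+\delta$ on the points

$$(0,\varepsilon),\qquad(1,0)+\varepsilon^{-1}(3,4),\qquad m=(1,0).$$

The sum of the unit vectors from $m$ to the first two points, with weights $6$ and $5$, tends to $(-3,4)$ as $\varepsilon\to0$. For small $\varepsilon$ its norm is less than $5+\delta$. So $m$ is a median, and it does not contain $s$. On the other hand,

$$-\nabla_sF(\star)\longrightarrow\frac{6+5\cdot\frac45}{16+\delta}=\frac{10}{16+\delta},$$

which approaches $5/8$ as $\delta\to0$. ∎

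### A.6 Proof of Corollary 3.7

By Lemma 2.1, $d^2(\varepsilon s,X)=\|\varepsilon s-X\|^2+2\varepsilon\sqrt{\sum_{b\sim s}X_b^2}$. For $\rho(r)=r^p/p$ and the empirical distribution, the hypothesis therefore reads $\nabla_sF(\star)<-c_p\,\mathbb E\rho'(\|X\|)$. If $p\le2$ and $c_p=5/8$, apply Theorem 3.6. Otherwise $p>1$ and $c_p=c(\rho)$, and the claim follows from (4) and Theorem 3.1(i) at $T=\star$. ∎
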